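\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bpsi}{\boldsymbol{\psi}}

\begin{document}
\title{Gradient noise decentralizes the global proximal step over multitask graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward-backward learning over a multitask graph calls for the proximal operator of the whole $\ell_1$ co-regularizer. This operator couples all agents, and decentralized strategies replace it by a surrogate. Its argument, however, always contains fresh gradient noise. We ask whether this noise allows the operator to be evaluated \emph{exactly} by local communication. Suppose that the $K$ agents can be split into nested cells of at most $n$ agents by cutting links of total weight $K\omega(n)/\sqrt n$, with $\omega$ non-decreasing. Under Gaussian noise, we show that the worst-case fraction of agents unable to obtain the exact value in $r$ rounds is of order $\min_{n\le r}\omega(n)/\sqrt{\log\log n}$. The upper bound holds for every regularization strength, step-size and current iterate, and successful agents can certify their answer. The lower bound holds for every algorithm. Exact local evaluation is therefore possible over such a class of networks if and only if $\liminf_n\omega(n)/\sqrt{\log\log n}=0$. Planar, minor-free and planar nearest-neighbor networks with bounded degrees and weights qualify, and for them any independent noise with bounded densities suffices. The proof extends the Imry--Ma phenomenon for Ising ground states from the square lattice to irregular graphs, for all values of the external field at once.
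\end{abstract}

\begin{IEEEkeywords}
Multitask graph, proximal operator, total variation, gradient noise, local computation, graph separators, random field Ising model.
\end{IEEEkeywords}

\section{Introduction}
Agents that learn from related data streams often need models that agree in most entries and differ in a few. A standard way to obtain such models is to penalize the $\ell_1$-norm of the differences between neighbors \cite{Nassif16,Nassif20,Zgheib}. The proximal operator of this penalty produces exact equalities, and so decides which neighbors share which entries.

Zgheib, Calatroni, Antonini and Nassif \cite{Zgheib} derive the corresponding stochastic forward-backward recursion and set it aside, because its proximal step is a network-wide computation. They let each agent solve a proximal problem with its neighbors frozen, and prove an $O(\mu)$ mean-square error when the regularization strength is $O(\sqrt\mu)$, where $\mu$ is the step-size. For arbitrary inputs their objection is correct. If all inputs are close enough to each other, the output is their average over the entire network.

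In stochastic learning the inputs are not arbitrary. The proximal step moves an agent by $O(\mu)$, and the preceding gradient step has just added independent noise of the same order. In this work, we determine when this noise makes the global step local. The answer comes from a competition. The noise in a group of $n$ agents sums to about $\sqrt n$, while the pull of the rest of the network is limited by the weight of the links leaving the group. In geographical networks that weight is also about $\sqrt n$. We show that the noise wins in this borderline case, however strong the regularization, and that it stops winning exactly at weight $\sqrt{n\log\log n}$.

\noindent\textbf{Notation.} The symbol $\preceq$ compares vectors entry by entry, and $y_\Lambda$ is the restriction of $y$ to $\Lambda$. The letters $c,C$ denote positive universal constants that may change between lines. We write $L(n)\triangleq\log\log(n+15)\ge1$.

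\section{Problem formulation and exact decentralized evaluation}
\subsection{Problem formulation}
Consider a connected network with agents $V=\{1,\dots,K\}$ and symmetric link weights $p_{k\ell}$. Agent $k$ has a risk $J_k:\mathbb R^M\to\mathbb R$, and the network seeks
\begin{equation}\label{eq:global}
w^o_\eta\triangleq\arg\min_w\sum_{k}J_k(w_k)+\eta\,\TV(w),
\end{equation}
where $\TV(w)\triangleq\sum_{\{k,\ell\}}p_{k\ell}\|w_k-w_\ell\|_1$ counts each link once. By rescaling $\eta$, we assume that $p_{k\ell}\ge1$ on all links. The centralized recursion is
\begin{subequations}\label{eq:central}
\begin{align}
\bpsi_{k,i}&=\bw_{k,i-1}-\mu\nabla J_k(\bw_{k,i-1})+\mu\bs_{k,i},\label{eq:grad}\\
\bw_i&=\prox_{\mu\eta\TV}(\bpsi_i),\label{eq:prox}
\end{align}
\end{subequations}
where $\bs_{k,i}$ is the gradient noise. Step \eqref{eq:prox} acts separately on the $M$ entries. Fix an iteration $i$, an entry $m$ and a noise level $\sigma>0$, and put
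\begin{equation}
y_k\triangleq[\bpsi_{k,i}]_m/(\mu\sigma),\qquad\lambda\triangleq\eta/\sigma.
\end{equation}
Then $[\bw_{k,i}]_m=\mu\sigma x_k$, where
\begin{equation}\label{eq:P}
x=P(y)\triangleq\arg\min_{x\in\mathbb R^K}\tfrac12\|x-y\|^2+\lambda\TV(x).
\end{equation}
The step-size has disappeared from \eqref{eq:P}.

In an \emph{$r$-round algorithm}, the output of agent $k$ is a measurable function of the $y_\ell$ within $r$ hops of $k$. It may also use the graph and randomness independent of $y$. Message sizes are not restricted. We ask how many agents can output exactly $x_k$.

\subsection{A decentralized procedure with a certificate}
For $\Lambda\subset V$, let $P_\Lambda$ be the operator \eqref{eq:P} of the subgraph induced by $\Lambda$. Let $p(\partial\Lambda)$ be the total weight of the links leaving $\Lambda$, and let $b^\Lambda_k\triangleq\lambda\sum_{\ell\notin\Lambda}p_{k\ell}$ for $k\in\Lambda$. Define the \emph{envelopes}
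\begin{equation}
x^{\Lambda,\pm}\triangleq P_\Lambda(y_\Lambda\pm b^\Lambda).
\end{equation}
The procedure is as follows. \emph{After $r$ rounds, agent $k$ computes the two envelopes of its $r$-hop neighborhood. If they agree at $k$, it outputs the common value.} We then call $k$ \emph{certified}. The procedure needs no knowledge of the noise or of the rest of the graph.

To justify it, we collect some standard facts (compare \cite{Chambolle,Tibshirani}). The \emph{plateau} $\cC(k)$ is the connected component of $k$ in the graph formed by the links with $x_{k'}=x_\ell$. The \emph{pattern} of $y$ is the list of signs, in $\{-1,0,1\}$, of the differences of $x=P(y)$ across all links.

\begin{lemma}\label{lem:basic}
On any weighted graph, the following hold.
\begin{enumerate}
\item[(a)] $x_\Lambda=P_\Lambda(y_\Lambda+b)$ for some $b$ with $|b|\preceq b^\Lambda$. If $x$ has nonzero differences on all links leaving $\Lambda$, their signs determine $b$.
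\item[(b)] The inputs with a given pattern form a convex set. On this set, $x_k$ is the average of $y$ over $\cC(k)$ plus a constant.
\item[(c)] $P$ preserves the order $\preceq$ and the sum of the entries, and is non-expansive in the $\ell_1$-norm.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $x=P(y)$ if and only if
\begin{equation}\label{eq:kkt}
y_k-x_k=\lambda\sum_\ell p_{k\ell}z_{k\ell}\quad\text{for all }k,
\end{equation}
for some $z_{k\ell}=-z_{\ell k}\in[-1,1]$ with $z_{k\ell}=\sign(x_k-x_\ell)$ whenever $x_k\ne x_\ell$. Moving the terms with $\ell\notin\Lambda$ to the left gives (a). Convex combinations of solutions $(y,x,z)$ with a common pattern are solutions with that pattern, and summing \eqref{eq:kkt} over $\cC(k)$ completes (b).

Since $P$ is continuous, it is therefore piecewise affine along every line $y+sd$, and for all but finitely many $s$,
\begin{equation}\label{eq:deriv}
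\frac{dx_k}{ds}=\frac1{|\cC(k)|}\sum_{\ell\in\cC(k)}d_\ell .
\end{equation}
Integrating \eqref{eq:deriv} gives monotonicity and non-expansiveness. Summing \eqref{eq:kkt} over $V$ shows that the sum is preserved.
\end{proof}

For $\Lambda\subset\Lambda'$, parts (a) and (c) give, on $\Lambda$,
\begin{equation}\label{eq:sandwich}
x^{\Lambda,-}\preceq x^{\Lambda',-}\preceq x\preceq x^{\Lambda',+}\preceq x^{\Lambda,+}.
\end{equation}
Hence a certified output is always exact. Moreover,
\begin{equation}\label{eq:width}
\sum_{k\in\Lambda}\big(x_k^{\Lambda,+}-x_k^{\Lambda,-}\big)=2\lambda p(\partial\Lambda).
\end{equation}
This identity makes most gaps between the envelopes small when the boundary is light. Our task is to show that they vanish.

\subsection{Related work and contributions}
Existing methods for \eqref{eq:global} avoid the global step through local surrogates \cite{Nassif16,Zgheib}, dual variables \cite{Hallac}, or random pieces of the regularizer \cite{Salim,Lin}. Approximate locality is known for smooth strongly convex network problems \cite{Rebeschini}, and for random discrete problems with weak interactions \cite{Gamarnik}. Pointwise formulas and error bounds for the estimator \eqref{eq:P} are studied in \cite{Ghoshal,Zhang}.

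The closest results come from statistical physics. The level sets $\{x>t\}$ are ground states of an Ising model with field $y-t$ \cite{Chambolle}. Our envelopes correspond to its plus and minus boundary conditions, and plateaus to its avalanches as $t$ varies. Imry and Ma \cite{Imry} predicted, and Aizenman and Wehr \cite{AW} proved, that an i.i.d.\ field removes the influence of the boundary on $\mathbb Z^2$. For Gaussian fields, Chatterjee \cite{Chatterjee} obtained the rate $(\log\log r)^{-1/2}$, and the true rate is exponential \cite{DX,AHP}. Dario, Harel and Peled \cite{DHP} treat inhomogeneous systems on $\mathbb Z^2$ with rate $(\log\log r)^{-1/4}$. These results concern one level $t$. Ding, Yang and Zhuang \cite{DYZ} treat all levels for i.i.d.\ Gaussian fields on tori. They find avalanches of at most logarithmic size in dimension two, and a giant one in higher dimensions when the noise is weak.

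A learning network is not a lattice, the mean of $y$ is an arbitrary function of the past, and exactness involves all levels. Our contributions are the following.
\begin{itemize}
\item We prove exact locality from a bound on cuts alone, for arbitrary means and every $\lambda$ (Theorem~\ref{thm:upper}). For bounded $\omega$, the noise need only have bounded densities.
\item We prove a matching lower bound for every non-decreasing $\omega\geq32$ (Theorem~\ref{thm:lower}). This yields a necessary and sufficient condition for locality. It also shows that the rate $(\log\log r)^{-1/2}$, far from sharp on $\mathbb Z^2$, is optimal for weighted networks with square-root cuts.
\item We give a learning strategy with a fixed number of rounds per iteration that performs \eqref{eq:prox} exactly at most agents and has $O(\mu)$ error for every fixed $\eta$.
\end{itemize}
Shifting the field in a block and comparing with the boundary cost is the idea of \cite{Imry,AW}. Selecting a scale by pigeonhole, and the size of the shift, follow \cite{Chatterjee}. The new ingredients are a flux identity that handles all levels together and a two-scale comparison that needs no symmetry.

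\section{Locality of the global proximal step}
We use one assumption on the network and one on the noise.

\begin{assumption}[Cut profile]\label{ass:cut}
There are partitions $\cP_1,\cP_2,\dots$ of $V$, each refining the next, such that the cells of $\cP_n$ have at most $n$ agents and
\begin{equation}\label{eq:cut}
\sum_{B\in\cP_n}p(\partial B)\le K\,\frac{\omega(n)}{\sqrt n},
\end{equation}
where $\omega\ge1$ is non-decreasing.
\end{assumption}

The Appendix shows that a constant $\omega$ suffices for planar networks, networks excluding a fixed minor, and nearest-neighbor networks in the plane, when degrees and weights are bounded.

\begin{assumption}[Fresh noise]\label{ass:noise}
Conditionally on the past, and possibly on further variables, there is a set $A\subset V$ such that the entries $[\bs_{k,i}]_m$, $k\in A$, are independent with densities bounded by $1/\sigma$, and those with $k\notin A$ are constants. In the \emph{Gaussian case}, the entries in $A$ are conditionally Gaussian with variance $\sigma^2$ and arbitrary means.
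\end{assumption}

The main case is $A=V$, and Example~\ref{ex:lms} uses a smaller set. We work under the conditional law throughout. Thus the $y_k$, $k\in A$, are independent with densities at most $1$. In the Gaussian case, $y_k=\E y_k+\xi_k$ with $\xi_k$ standard normal. Define
\begin{equation}
u(r)\triangleq\frac1K\sum_{k\in A}\Prob(k\text{ is not certified after $r$ rounds})
\end{equation}
and
\begin{equation}
\Theta(r)\triangleq\min_{1\le n\le r}\frac{\omega(n)}{\sqrt{L(n)}}.
\end{equation}

\begin{theorem}[Exact local evaluation]\label{thm:upper}
Let Assumptions~\ref{ass:cut} and~\ref{ass:noise} hold, and let $\lambda>0$.
\begin{enumerate}
\item[(i)] In the Gaussian case, for all $r\ge1$,
\begin{equation}\label{eq:main}
\boxed{u(r)\le C\max\{1,\lambda\}\,\Theta(r).}
\end{equation}
\item[(ii)] In general, if $\omega$ is a constant $\kappa$, then for each $\epsilon>0$ there is an $r$, depending only on $(\epsilon,\kappa,\lambda)$, with $u(r)\le\epsilon$.
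\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. In it, $\kappa\ge1$ denotes an upper bound for $\omega$ at all the scales being used.

\subsection{Flux and leakage}
For $B\subset V$ and $k\in B$, define the following functions of $y$:
\begin{equation}
F_B\triangleq\sum_{k\in B}(y_k-x_k),\qquad\theta^B_k\triangleq\frac{|\cC(k)\setminus B|}{|\cC(k)|}.
\end{equation}
We call them the \emph{flux} and the \emph{leakage}. Put
\begin{gather}
Y_B\triangleq\sum_{k\in B\cap A}\theta_k^B,\qquad\rho_B\triangleq\frac{Y_B}{|B|}\in[0,1],\\
a(n)\triangleq\frac1K\sum_{B\in\cP_n}\E Y_B .
\end{gather}
The leakage decreases when $B$ grows, so $a(n)$ is non-increasing. Let $e_B$ be the indicator vector of $B\cap A$.

\begin{lemma}\label{lem:flux}
(a) $|F_B|\le\lambda p(\partial B)$.

(b) If $d$ is supported in $B$, then for all but finitely many $s$,
\[
\frac{d}{ds}F_B(y+sd)=\sum_{k\in B}d_k\,\theta_k^B(y+sd).
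\]

(c) If $y$ and $y'$ differ only on $B\subset\Lambda$, then
\[
|F_\Lambda(y)-F_\Lambda(y')|\le2\lambda p(\partial B).
\]
\end{lemma}
\begin{proof}
Summing \eqref{eq:kkt} over $B$ gives (a). By \eqref{eq:deriv}, the derivative of $\sum_{k\in B}x_k$ is $\sum_{\ell\in B}d_\ell|\cC(\ell)\cap B|/|\cC(\ell)|$, which gives (b). For (c), apply Lemma~\ref{lem:basic}(a) and (c) to $V\setminus B$. On this set, $P(y)$ and $P(y')$ differ by at most $2\lambda p(\partial B)$ in $\ell_1$-norm. Now use $F_\Lambda=\sum_{k\notin\Lambda}(x_k-y_k)$.
\end{proof}

Parts (a) and (b) imply that, for every $y$,
\begin{equation}\label{eq:budget}
\int_{-\infty}^\infty Y_B(y+se_B)\,ds\le2\lambda p(\partial B).
\end{equation}

\subsection{From small leakage to certificates}
Say that $k$ is \emph{enclosed} in $\Lambda$ if there is a set $S$, with $k\in S\subset\Lambda$, such that every link $\{k',\ell\}$ leaving $S$ lies in $\Lambda$ and has
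\[
[x_{k'}^{\Lambda,-},x_{k'}^{\Lambda,+}]\cap[x_\ell^{\Lambda,-},x_\ell^{\Lambda,+}]=\emptyset.
\]
This event depends only on $y_\Lambda$. When it occurs, $x$ and both envelopes have the same nonzero signs on the links leaving $S$. By Lemma~\ref{lem:basic}(a) they coincide on $S$. Also, $\cC(k)\subset S$.

Let $\bar u(n)$ be $1/K$ times the expected number of $k\in A$ that are not enclosed in their cell of $\cP_n$. By \eqref{eq:sandwich}, $\bar u$ is non-increasing. At $k$, the envelopes of a cell equal those of the connected component of $k$ in that cell. For a cell of $\cP_r$, this component lies within $r$ hops of $k$. Therefore
\begin{equation}\label{eq:uu}
u(r)\le\bar u(r).
\end{equation}

\begin{lemma}\label{lem:cert}
For $n\ge1$, $\bar u(n^{32})\le a(n)+(3+\kappa+2\kappa\lambda)/n$.
\end{lemma}
\begin{proof}
For $k\in A$, let $B\subset\Lambda$ be its cells in $\cP_{n^6}$ and $\cP_{n^{32}}$. We discard four kinds of agents.

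\emph{1) $|\cC(k)|>n^2$.} The leakage of $k$ from its cell of $\cP_n$ is then at least $1-1/n$. The expected number of such agents is at most $K(a(n)+1/n)$.

\emph{2) $|\cC(k)|\le n^2$, and $\cC(k)$ contains an endpoint of a link cut by $\cP_{n^6}$.} Since the weights are at least $1$, there are at most $\kappa K/n^3$ such endpoints, and so at most $\kappa K/n$ such agents.

\emph{3) $|\cC(k)|\le n^2$, and $|x_k-x_\ell|\le n^{-9}$ for some $\ell\in B\setminus\cC(k)$.} Fix $\ell$ and vary only $y_k$. By \eqref{eq:deriv}, $x_k-x_\ell$ has slope $0$ when $\ell\in\cC(k)$ and slope $1/|\cC(k)|$ otherwise. It is thus non-decreasing, with slope at least $n^{-2}$ on the event in question. That event confines $y_k$ to a set of measure at most $2n^{-7}$. A union bound over $\ell\in B$ gives probability at most $2/n$.

\emph{4) $\sum_{\ell\in B}(x^{\Lambda,+}_\ell-x_\ell^{\Lambda,-})>n^{-9}$.} By \eqref{eq:width} and \eqref{eq:cut}, these sums total at most $2\kappa\lambda Kn^{-16}$ over all $B$. At most $2\kappa\lambda Kn^{-7}$ cells, and $2\kappa\lambda K/n$ agents, are affected.

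For any remaining $k$, take $S=\cC(k)$. This set and its neighbors lie in $B$. Across each link leaving $S$, the difference of $x$ exceeds $n^{-9}$ in absolute value, while the two intervals have total length at most $n^{-9}$. They are disjoint, so $k$ is enclosed in $\Lambda$.
\end{proof}

\subsection{The Gaussian case}
\begin{lemma}\label{lem:gauss}
In the Gaussian case, for every integer $q\ge2$,
\[
a(q^{6q})\le C\big(\kappa\lambda/\sqrt{\log q}+q^{-1/4}\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: choice of two scales.} Let $n_j=q^{6j}$ for $0\le j\le q$. Take $\Lambda\in\cP_{n_{j+1}}$, and let $B$ run over the cells of $\cP_{n_j}$ inside it. Since $\sum_B|B|\rho_B\ge|\Lambda|\rho_\Lambda$, we have
\[
\sum_B|B|(\rho_B-\rho_\Lambda)^2\le\sum_B|B|\rho_B^2-|\Lambda|\rho_\Lambda^2 .
\]
Summed over $\Lambda$ and $j$, the right side telescopes to at most $K$. Hence there is $j<q$ such that, with $n=n_j$ and $N=q^6n$,
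\begin{equation}\label{eq:pigeon}
\sum_{\Lambda\in\cP_N}\ \sum_{B\in\cP_n,\,B\subset\Lambda}|B|\,\E(\rho_B-\rho_\Lambda)^2\le\frac Kq .
\end{equation}

\emph{Step 2: small cells.} If $\Lambda\cap A\neq\emptyset$, write $y=y^\perp+se_\Lambda$ with $y^\perp\perp e_\Lambda$. Then $s$ is independent of $y^\perp$ and has density at most $\sqrt{|\Lambda|/2\pi}$. By \eqref{eq:budget},
\[
\E Y_\Lambda\le\lambda p(\partial\Lambda)\sqrt{|\Lambda|}.
\]
The cells of $\cP_N$ with $|\Lambda|<N/q^2$ thus contribute at most $\kappa\lambda/q$ to $a(N)$.

\emph{Step 3: large cells.} Let $|\Lambda|\ge N/q^2$, let $B\subset\Lambda$ be a cell of $\cP_n$, and let $T>0$. Put
\[
y^{s,t}\triangleq y+\frac{s}{\sqrt N}e_\Lambda+\frac t{\sqrt n}e_B,
\]
and let $\langle\cdot\rangle$ denote the average over $(s,t)\in[-1,1]\times[-T,T]$. Applying \eqref{eq:budget} in the variable $t$ gives
\begin{equation}\label{eq:A}
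\langle\rho_B(y^{s,t})\rangle\le\frac{\lambda p(\partial B)\sqrt n}{T|B|}.
\end{equation}
The shift in $t$ thus makes the leakage of $B$ small. It has little effect on the averaged leakage of $\Lambda$. Indeed, Lemma~\ref{lem:flux}(b) gives
\[
\frac12\int_{-1}^1Y_\Lambda(y^{s,t})\,ds=\frac{\sqrt N}2\big[F_\Lambda(y^{1,t})-F_\Lambda(y^{-1,t})\big].
\]
By Lemma~\ref{lem:flux}(c), replacing $t$ by $0$ changes this by at most $2\lambda p(\partial B)\sqrt N$. Since $|B|\sqrt N/|\Lambda|\le\sqrt n/q$, we obtain
\begin{equation}\label{eq:B}
\langle\rho_\Lambda(y^{s,0})\rangle\le\langle\rho_\Lambda(y^{s,t})\rangle+\frac{2\lambda p(\partial B)\sqrt n}{q|B|}.
\end{equation}

We now remove the shifts. For a fixed vector $d$ supported in $A$ and a bounded $f\geq0$,
\begin{align}
\E f(y+d)&=\E\big[f(y)e^{d^\top\xi-\|d\|^2/2}\big]\label{eq:CM}\\
&\le e^{\|d\|^2/2}\big(\E f(y)^2\big)^{1/2}.\label{eq:CS}
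\end{align}
Pairing $s$ with $-s$ in \eqref{eq:CM} and using $\cosh\ge1$ yields
\begin{equation}\label{eq:C}
\E\langle\rho_\Lambda(y^{s,0})\rangle\ge e^{-1/2}\,\E\rho_\Lambda .
\end{equation}
Since $\|y^{s,t}-y\|^2\le(1+T)^2\le2+2T^2$, \eqref{eq:CS} yields
\begin{equation}\label{eq:D}
\E\big|(\rho_\Lambda-\rho_B)(y^{s,t})\big|\le e^{1+T^2}\big(\E(\rho_\Lambda-\rho_B)^2\big)^{1/2}.
\end{equation}
Combining \eqref{eq:A}, \eqref{eq:B}, \eqref{eq:C} and \eqref{eq:D},
\begin{align*}
e^{-1/2}|B|\,\E\rho_\Lambda\le{}&\lambda p(\partial B)\sqrt n\Big(\frac1T+\frac2q\Big)\\
&+e^{1+T^2}|B|\big(\E(\rho_\Lambda-\rho_B)^2\big)^{1/2}.
\end{align*}

\emph{Step 4: summation.} Sum over all such pairs $(B,\Lambda)$. Use \eqref{eq:cut} for the first term, and the Cauchy--Schwarz inequality with \eqref{eq:pigeon} for the second. Adding the small cells,
\[
a(N)\le\sqrt e\Big(\frac{\kappa\lambda}T+\frac{2\kappa\lambda}q+\frac{e^{1+T^2}}{\sqrt q}\Big)+\frac{\kappa\lambda}q .
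\]
Take $T=\frac12\sqrt{\log q}$, and recall that $a(q^{6q})\le a(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Given $n$, let $\kappa=\omega(n)$ and let $q$ be the largest integer with $q^{192q}\le n$. If $n$ exceeds a universal constant, then $q\ge2$ and $\log q\ge L(n)/2$. Lemmas~\ref{lem:cert} and~\ref{lem:gauss} use only scales up to $n$, and give
\[
\bar u(n)\le\bar u(q^{192q})\le C\max\{1,\lambda\}\,\omega(n)/\sqrt{L(n)}.
\]
For the remaining $n$, the last bound exceeds $1$ if $C$ is large. Since $\bar u$ is non-increasing, we may minimize over $n\le r$. Finally, apply \eqref{eq:uu}.
\end{proof}

\subsection{General noise densities}
\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Let $\gamma=3+\kappa+2\kappa\lambda$ and $q\ge2$. Among the scales $q^{70^j}$, $0\le j\le q$, there are consecutive ones $n$ and $N=n^{70}$ with $a(n)-a(N)\le1/q$.

Call $\Lambda\in\cP_N$ large if $|\Lambda|\ge n^{34}$. Integrating Lemma~\ref{lem:flux}(b) along the coordinate $y_k$ gives $\E\theta_k^\Lambda\le2\lambda p(\partial\Lambda)$ for $k\in\Lambda\cap A$. The cells that are not large thus contribute at most $2\kappa\lambda n^{34}/\sqrt N\le2\kappa\lambda/q$ to $a(N)$.

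Let $Z_\Lambda$ count the agents of $\Lambda\cap A$ that are not enclosed in their cell of $\cP_{n^{32}}$. Then $Z_\Lambda\ge Y_\Lambda$, and by Lemma~\ref{lem:cert},
\[
\sum_\Lambda\E(Z_\Lambda-Y_\Lambda)=K\big(\bar u(n^{32})-a(N)\big)\le\frac{(\gamma+1)K}q .
\]
Different cells of $\cP_{n^{32}}$ contribute independently to $Z_\Lambda$, so its variance is at most $n^{32}|\Lambda|$. For large $\Lambda$ this gives $\E|Z_\Lambda-\E Z_\Lambda|\le|\Lambda|/q$. With $\zeta_\Lambda\triangleq\E Z_\Lambda/|\Lambda|$ and $D_\Lambda\triangleq|\rho_\Lambda-\zeta_\Lambda|\le1$, we get
\begin{equation}\label{eq:conc}
\sum_{\Lambda\text{ large}}|\Lambda|\,\E D_\Lambda^2\le(\gamma+2)K/q .
\end{equation}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $k\in A$, represent $y_k$ as $Q_k(\Phi(\xi_k))$, where $Q_k$ is its quantile function and the $\xi_k$ are independent standard normal. The density bound implies that $Q_k(t)-t$ is non-decreasing. Fix a large $\Lambda$ and $0<T\le q$. For $|t|\le T$, obtain $y^t$ by adding $t/\sqrt N$ to $\xi_k$ for all $k\in\Lambda\cap A$.

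By Lemma~\ref{lem:flux}(b), $F_\Lambda(y^t)$ is non-decreasing in $t$. The vector $y^t_A$ has a density, and boundaries of convex sets are null. So, almost surely and for almost every $t$, it lies in the interior (in $\mathbb R^A$) of a set of constant pattern, where $F_\Lambda$ is affine. Hence, for almost every $t$,
\[
\frac d{dt}F_\Lambda(y^t)\ge\frac1{\sqrt N}\sum_{k\in\Lambda\cap A}\varphi\Big(\xi_k+\frac t{\sqrt N}\Big)\theta^\Lambda_k(y^t).
\]
The integral of the left side is at most $2\lambda p(\partial\Lambda)$. Since $T\le\sqrt N$, for any $\tau>0$,
\[
\frac1{2T}\int_{-T}^TY_\Lambda(y^t)\,dt\le\frac{\lambda p(\partial\Lambda)\sqrt N}{T\varphi(\tau+1)}+\sum_{k\in\Lambda\cap A}1_{|\xi_k|>\tau}.
\]
Now $\E\rho_\Lambda\le\zeta_\Lambda\le\rho_\Lambda(y^t)+D_\Lambda(y^t)$. Average over $t$, take expectations, and apply \eqref{eq:CS} to $D_\Lambda$ as a function of $\xi$. Summing over the cells with \eqref{eq:conc} gives
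\[
a(N)\le\frac1{\tau^2}+\frac{\kappa\lambda}{T\varphi(\tau+1)}+e^{T^2/2}\sqrt{\frac{\gamma+2}q}+\frac{2\kappa\lambda}q .
\]
Choose $\tau$, then $T$, then $q\ge\max\{T,2\gamma/\epsilon\}$, so that this is at most $\epsilon/2$. Then $a(n_*)\le\epsilon/2$ for $n_*=q^{70^q}$, and Lemma~\ref{lem:cert} gives $u(r)\le\bar u(r)\le\epsilon$ for $r=n_*^{32}$.
\end{proof}

\section{A matching lower bound}
In this section the $y_k$ are i.i.d.\ standard normal at all agents. This is the first iteration of \eqref{eq:central} when $J_k(w)=w^2/2$, $\bw_{k,0}=0$ and the noise is Gaussian. A long plateau then defeats every local algorithm.

\begin{lemma}\label{lem:nolocal}
For any $r$-round algorithm, almost surely, the output of agent $k$ differs from $x_k$ whenever $\cC(k)$ contains an agent more than $r$ hops from $k$.
\end{lemma}
\begin{proof}
Fix one of the finitely many patterns in which $\cC(k)$ contains such an agent $\ell$. On this pattern, $x_k$ equals a fixed affine function of $y$ with a nonzero coefficient of $y_\ell$. The output does not depend on $y_\ell$. Given all other variables, it equals this function for only one value of $y_\ell$.
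\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
Let $\omega\ge32$ be non-decreasing, $\lambda>0$ and $r\ge1$. There is a weighted tree of maximum degree at most $4$, satisfying Assumption~\ref{ass:cut}, on which every $r$-round algorithm is wrong at an expected fraction of at least
\begin{equation}
c\min\{1,\lambda\Theta(r)\}
\end{equation}
of the agents.
\end{theorem}
\begin{proof}
We may assume that $r$ is at least a universal constant $r_0$. Indeed, the tree for $r_0$ also serves for $r<r_0$, because $\Theta(r_0)\ge\omega(1)/\sqrt{L(r_0)}\ge c\,\Theta(r)$.

\emph{Step 1: construction.} Take a complete binary tree with root $o$ and height $h$, where $r^4\le2^h<2r^4$. Attach to $o$ a path of $r+1$ agents, the \emph{tail}. These $K_0=2^{h+1}+r$ agents form the \emph{core}.

For $k$ in the core, let $n_k$ count its descendants in the core, including itself. Let $\beta_k=\log(j+2)$ if $k$ has height $j$ in the binary tree, with leaves at height $0$, and let $\beta_k=\log(r+2)$ on the tail. The link from $k\ne o$ to its parent has weight
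\[
p_k\triangleq1+2\tau_k/\lambda,\qquad\tau_k\triangleq4\sqrt{n_k\beta_k}.
\]
Finally, attach to $o$ a unit-weight path, the \emph{padding}, with $K_0\lfloor2C_0/(\lambda\Theta(r))\rfloor$ agents. The universal constant $C_0$ is fixed in Step 2. The total size $K$ satisfies
\begin{equation}\label{eq:K}
c\min\{1,\lambda\Theta(r)\}\le\frac{K_0}K\le\frac{\lambda\Theta(r)}{2C_0}.
\end{equation}

\emph{Step 2: cut profile.} For $n\ge K$, use a single cell. Otherwise let $2^j\le n<2^{j+1}$. Cut the padding into consecutive segments of $2^j$ agents, the last one possibly shorter. If $n\ge K_0$, let the core be one cell. If $n<K_0$, cut the tail like the padding, take the complete subtrees with $2^j-1$ agents as cells, and make the other agents of the binary tree singletons.

These partitions are nested and cut at most $3K2^{-j}+2\le8K/n$ links. The unit parts of the weights thus contribute at most $16K/n\le K\omega(n)/(2\sqrt n)$ to \eqref{eq:cut}. The remaining parts contribute only if $n<K_0$, and then at most
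\[
\frac C\lambda\Big(r^2+\sum_{j'\ge\max\{j-1,0\}}2^{h-j'/2}\sqrt{\log(j'+2)}\Big),
\]
which is at most $CK_0\sqrt{L(n)}/(\lambda\sqrt n)$.

For $n\le r$ we have $\sqrt{L(n)}\le\omega(n)/\Theta(r)$. For $r<n<K_0$ the same holds up to a universal factor, since $L(n)\le CL(r)$ and $\omega(n)\ge\omega(r)$. The contribution is therefore at most $C_0K_0\omega(n)/(\lambda\Theta(r)\sqrt n)$ for a universal $C_0$. By \eqref{eq:K}, Assumption~\ref{ass:cut} holds.

\emph{Step 3: the solution on the core.} By Lemma~\ref{lem:basic}(a), the padding acts on the core by adding some $b\in[-\lambda,\lambda]$ to $y_o$. If the padding is empty, then $b=0$. Otherwise $\lambda\le2C_0/\Theta(r)\le2C_0\sqrt{L(r)}$. In both cases $|b|\le\sqrt{K_0}/2$, provided $r_0$ is large.

Let $[\,\cdot\,]_\ell$ denote projection onto $[-\lambda p_\ell,\lambda p_\ell]$. Define, from the leaves of the core upward,
\[
g_k(t)\triangleq y_k-t+\sum_{\ell\text{ child of }k}[g_\ell(t)]_\ell .
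\]
Each $g_k$ is continuous and piecewise affine, with slopes in $[-n_k,-1]$. The solution is given from the root downward by
\begin{equation}\label{eq:down}
g_o(x_o)=-b,\qquad g_\ell(x_\ell)=[g_\ell(x_k)]_\ell,
\end{equation}
where $k$ is the parent of $\ell$. Indeed, these values satisfy \eqref{eq:kkt} on the core with $\lambda p_\ell z_{\ell k}=[g_\ell(x_k)]_\ell$.

\emph{Step 4: a long plateau.} As a function of $y$, $g_k(0)$ is odd, depends on $n_k$ entries, and is $1$-Lipschitz in each. It is thus centered and $\sqrt{n_k}$-Lipschitz. Gaussian concentration \cite[Th.~5.6]{BLM} gives
\begin{equation}\label{eq:tail}
\Prob(|g_k(0)|\ge\tau)\le2e^{-\tau^2/(2n_k)}.
\end{equation}
Call a core agent $k$ \emph{good} if $|g_\ell(0)|<\tau_\ell$ for all $\ell\ne o$ on the path from $k$ to $o$, including $k$. Let $G$ be the set of good agents. By \eqref{eq:tail}, an agent fails to be good with probability at most $2\sum_{j\ge0}(j+2)^{-8}$ in the binary tree, and $2(r+1)(r+2)^{-8}$ on the tail. Both are below $0.01$.

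By Markov's inequality and \eqref{eq:tail}, with probability at least $1-0.1-0.01-2e^{-2}>0.6$, the end of the tail is good, $|G|\ge0.9K_0$, and $|g_o(0)|<2\sqrt{K_0}$. Assume this event, and let $t_0=3/\sqrt{K_0}$. For $|t|\le t_0$ and $k\in G\setminus\{o\}$,
\[
|g_k(t)|<\tau_k+n_kt_0\le2\tau_k<\lambda p_k .
\]
No projection is active at these agents, so $g_o(t)+|G|t$ is non-increasing on $[-t_0,t_0]$. Since $|G|t_0\ge2.7\sqrt{K_0}>|g_o(0)+b|$, we get $|x_o|<t_0$. By \eqref{eq:down}, all of $G$ lies in the plateau of $o$.

At least $0.9K_0-r-1\ge K_0/2$ agents of the binary tree therefore share a plateau with the end of the tail, which is more than $r$ hops from each of them. Lemma~\ref{lem:nolocal} and \eqref{eq:K} complete the proof.
\end{proof}

\begin{corollary}[Criterion for locality]\label{cor:iff}
Let $\omega\ge32$ be non-decreasing. Consider all networks satisfying Assumption~\ref{ass:cut}, with Gaussian noise at all agents and arbitrary means. Let $u^\star(r)$ be the worst-case expected fraction of wrong outputs of the best $r$-round algorithm. For $\lambda\ge1$,
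\[
c\min\{1,\lambda\Theta(r)\}\le u^\star(r)\le C\min\{1,\lambda\Theta(r)\}.
\]
For every $\lambda>0$, $u^\star(r)\to0$ if and only if
\[
\liminf_{n\to\infty}\frac{\omega(n)}{\sqrt{\log\log n}}=0 .
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. The last condition is equivalent to $\Theta(r)\to0$.
\end{proof}

\section{Consequences for learning}
Let $\Delta$ be the maximum degree and $\bar p\triangleq\max_k\sum_\ell p_{k\ell}$.

\subsection{Weak regularization}
For small $\lambda$, a standard percolation argument (compare \cite{Gamarnik,DYZ}) shows that the same procedure stops quickly on every graph.

\begin{proposition}\label{prop:weak}
Under Assumption~\ref{ass:noise} with $A=V$, each agent is certified after $r$ rounds with probability at least $1-(4\Delta\bar p\,\eta/\sigma)^r$.
\end{proposition}
\begin{proof}
Call a link close if the entries of $y$ at its ends differ by at most $2\lambda\bar p$. Every envelope is within $\lambda\bar p$ of $y$ in each entry. If no self-avoiding path of $r$ close links starts at $k$, then the component of $k$ formed by close links encloses $k$ in its $r$-hop neighborhood. There are at most $\Delta^r$ candidate paths. Integrating from the far end, each consists of close links with probability at most $(4\lambda\bar p)^r$.
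\end{proof}

For fixed $\Delta$, $\bar p$ and $\sigma$, this covers the regime $\eta=O(\sqrt\mu)$ of \cite{Zgheib} when $\mu$ is small. There, with high probability, \emph{all} agents complete step \eqref{eq:prox} exactly in $O(\log(KM))$ rounds.

\subsection{Arbitrary regularization with a fixed budget}
After \eqref{eq:grad}, let each cell $\Lambda\in\cP_r$ compute
\begin{subequations}\label{eq:cell}
\begin{align}
v_k&=\sum_{\ell\notin\Lambda}p_{k\ell}\,\sign(\bpsi_{k,i}-\bpsi_{\ell,i}),\quad k\in\Lambda,\\
\bw_{\Lambda,i}&=\prox_{\mu\eta\TV_\Lambda}(\bpsi_{\Lambda,i}-\mu\eta v_\Lambda),
\end{align}
\end{subequations}
where the sign is entrywise and $\TV_\Lambda$ contains the links inside $\Lambda$. This takes at most $r$ rounds. After rescaling, the output lies between the envelopes of $\Lambda$. It therefore equals the global proximal step at the current $\bpsi_i$ for every enclosed agent. Both bounds of Theorem~\ref{thm:upper} were proved for $\bar u$, so they apply to the remaining fraction. The usual subgradient-proximal argument \cite{Bertsekas} controls the error over time.

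\begin{proposition}
Suppose that $\nu I\le\nabla^2J_k\le\delta I$ with $\nu>0$. Suppose also that, given the past, $\bs_{k,i}$ has mean zero and second moment at most $\beta_s^2\|\bw_{k,i-1}\|^2+\sigma_s^2$. Under Assumption~\ref{ass:cut}, for every $\eta>0$ and $\mu\le\nu/(\delta^2+2\beta_s^2)$, strategy \eqref{eq:cell} started from any fixed point satisfies
\begin{multline*}
\limsup_{i\to\infty}\frac1K\E\|\bw_i-w_\eta^o\|^2\\
\le\frac\mu\nu\Big(\sigma_s^2+\frac{2\beta_s^2\|w^o_\eta\|^2}K+8M\eta^2\bar p\,\frac{\omega(r)}{\sqrt r}\Big).
\end{multline*}
\end{proposition}
\begin{proof}
Let $J=\sum_kJ_k$. Write $-\nabla J(w^o_\eta)=\eta(v^o+z^o)$, where $v^o$ and $z^o$ are subgradients at $w_\eta^o$ of the cut and uncut parts of $\TV$. Let $\chi=\bpsi_i-w_\eta^o+\mu\nabla J(w_\eta^o)$. The cell-wise proximal map is non-expansive and sends $w^o_\eta+\mu\eta z^o$ to $w_\eta^o$. Hence
\begin{align*}
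\|\bw_i-w_\eta^o\|^2&\le\|\chi-\mu\eta(v-v^o)\|^2\\
&\le\|\chi\|^2+4\mu^2\eta^2\bar p\,\|v-v^o\|_1 .
\end{align*}
The second line uses $(\bpsi_i-w_\eta^o)^\top(v-v^o)\ge0$, $\|v^o+z^o\|_\infty\le\bar p$ and $\|v-v^o\|_\infty\le2\bar p$. By \eqref{eq:cut}, $\|v-v^o\|_1\le2MK\omega(r)/\sqrt r$. Finally,
\begin{align*}
\E\|\chi\|^2\le{}&\big((1-\mu\nu)^2+2\mu^2\beta_s^2\big)\E\|\bw_{i-1}-w_\eta^o\|^2\\
&+\mu^2\big(K\sigma_s^2+2\beta_s^2\|w^o_\eta\|^2\big),
\end{align*}
and the first coefficient is at most $1-\mu\nu$. Iterating gives the claim.
\end{proof}

\subsection{Examples}
\begin{example}[Mean-square-error networks]\label{ex:lms}\normalfont
Consider the linear regression model of \cite{Zgheib}, with independent Gaussian regressors $\boldsymbol u_{k,i}$ and measurement noises of variances $\sigma_{v,k}^2$. Assume that all variances are bounded below. Given the past and the regressors, $[\bs_{k,i}]_m$ is Gaussian with standard deviation $|[\boldsymbol u_{k,i}]_m|\sigma_{v,k}$. Let $A$ contain the agents where this is at least $\sigma$. Split off a component of variance $\sigma^2$ at each of them, and condition on everything else. The Gaussian case of Assumption~\ref{ass:noise} holds, and the expected fraction of agents outside $A$ is $O(\sigma)$. For constant $\omega$ and fixed $\eta$, the choice $\sigma=L(r)^{-1/4}$ in \eqref{eq:main} leaves an expected fraction $O(L(r)^{-1/4})$ of all agents uncertified, uniformly in $K$, $\mu$ and $i$.
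\end{example}

\begin{example}[Three-dimensional networks]\normalfont
Locality can also fail with unit weights. In our notation, \cite[Th.~1.2(2)]{DYZ} states the following for the torus of dimension $d\ge3$ with i.i.d.\ standard normal $y$. For every $\epsilon\in(0,1)$ and all large enough $\lambda$, with probability tending to one as $K\to\infty$, $x$ is constant on a set of at least $(1-\epsilon)K$ agents. By Lemma~\ref{lem:basic}(b), distinct plateaus almost surely have distinct values, so this set lies in one plateau. By Lemma~\ref{lem:nolocal}, every algorithm with $o(K^{1/d})$ rounds is wrong at all of these agents.
\end{example}

\section{Conclusion}
Gradient noise makes the global $\ell_1$ proximal step exactly and verifiably local at most agents of any network with square-root cuts. Under Gaussian noise, we found the optimal worst-case trade-off between rounds and failures for every non-decreasing profile $\omega\ge32$, and the profile at which locality ends. The optimal rate is slow, so for strong regularization the result settles feasibility and does not provide a practical number of rounds. The networks that attain it have unbounded weights. We do not know the best rate for planar networks with bounded degrees and weights.

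\appendix[Networks with a constant cut profile]
Suppose that every induced subgraph on $N\ge2$ agents has a set of at most $c_0\sqrt N$ agents whose removal leaves two non-adjacent parts, each of size at most $3N/4$. This holds for planar graphs \cite{LT}, for graphs excluding a fixed minor \cite{AST}, and for nearest-neighbor graphs of points in the plane with a fixed number of neighbors \cite{MTTV}. Distribute the removed agents between the two parts, keeping both sizes at most $3N/4$. The links between the parts have total weight at most $c_0\bar p\sqrt N$.

Split $V$ recursively in this way, and let $\cP_n$ consist of the maximal sets of the recursion with at most $n$ agents. These partitions are nested. Every link cut by $\cP_n$ is cut while splitting a set of size $N>n$. Charge $c_0\bar p/\sqrt N$ to each agent of that set. The sizes of the successive sets containing a given agent decrease by a factor of at least $4/3$, so its total charge is at most $c_0\bar p\,n^{-1/2}/(1-\sqrt{3/4})$. Each cut link appears twice in \eqref{eq:cut}, and Assumption~\ref{ass:cut} holds with $\omega=\max\{1,15c_0\bar p\}$.

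\end{document}
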